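# The Price of Indivisibility in Envy-Free Multi-Type Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-type resource allocation problem (MTRA), each of $n$ agents must receive a bundle with one item from each of $p\ge2$ types, and ranks all bundles strictly. For divisible items, the multi-type probabilistic serial mechanism (MPS) is sd-efficient and sd-envy-free. Guo et al. showed that a *decomposable* mechanism, one whose outputs are lotteries over discrete assignments, cannot in general have both properties. We ask how much efficiency must be given up if envy-freeness is kept exactly.

For all $n$ and $p$, we give a decomposable, sd-envy-free mechanism under which every agent obtains each of her upper contour sets with at least $1/(p+6)$ times its probability under MPS. In the worst case over $n$, no decomposable, sd-envy-free mechanism is more than $(1+o(1))/p$-efficient relative to fractional assignments, as $p\to\infty$.

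For fixed $p$ and $n\to\infty$ we improve the guarantee to $1/p-o(1)$. Indeed, every fractional assignment becomes decomposable when it is given this weight and the uniform assignment is given the rest. The constant $1/p$ is optimal whenever $p$ is a prime power. For fixed $n\ge3$ and $p\to\infty$, the optimal weight in such a mixture is $\Theta((1-1/n)^p)$.

## 1 Introduction

We study the *multi-type resource allocation problem* (MTRA) with indivisible items. There are $n$ agents and $p$ types, with $n$ items of each type. Every agent must receive one item of each type and has strict preferences over the resulting bundles.

For one type, the probabilistic serial mechanism [2] is sd-efficient and sd-envy-free, and the Birkhoff–von Neumann theorem turns its output into a lottery. Its multi-type extension MPS [17] keeps the first two properties, but its output need not be a lottery.

**Example 1** (Guo et al. [10]). Let $n=p=2$, and write $ab$ for the bundle with item $a$ of the first type and item $b$ of the second. At some profiles, MPS gives agent 1 half of $11$ and half of $22$, and gives agent 2 half of $12$ and half of $21$. Any two of these four promises conflict. Their shares total 2, while a lottery can honor a total of at most 1.

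A first idea is to scale the promises down. Chan and Lau [4] showed that any fractional assignment, divided by $p$, is a lottery over *partial* assignments. In an MTRA, however, the agents who are left out must take the remaining items, and this can create envy.

**Example 2.** Let $n=3$ and $p=2$, and let agent $j$ rank $jj$ first. Give a uniformly random agent her favorite bundle, and distribute the other items uniformly at random. If agent 1's four best bundles are $11,22,23,32$, she receives one of them with probability $7/12$. Agent 2 receives one of them with probability $3/4$.

Guo et al. [10] proved that decomposability, sd-efficiency and sd-envy-freeness are incompatible, and recovered all three by assuming lexicographic preferences. We keep the unrestricted domain and ask:

*How much of the efficiency of MPS can an exactly envy-free lottery deliver?*

**Our Contributions.** The answer is a fraction of about $1/p$. As in [10], efficiency is measured against all fractional assignments.

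We begin with two limits (**Theorem 1**). If $p$ is a prime power and $n\ge p$, no decomposable mechanism guarantees more than $1/p$ of the MPS shares. Changing the benchmark does not help asymptotically: for $n\ge p^2$ and $p\to\infty$, no decomposable, sd-envy-free mechanism is more than $(1+o(1))/p$-sd-efficient.

We then give *compensated MPS* (CompMPS). For all $n$ and $p$ it is decomposable and sd-envy-free, and guarantees $1/(p+6)$ of the MPS shares (**Theorem 2**). It uses a second lottery to cancel exactly the differences between the agents' leftovers.

Finally, we ask how far a fractional assignment must be diluted with the uniform assignment to become decomposable. For fixed $p$ and $n\to\infty$, it can keep weight $1/p-o(1)$ (**Theorem 3**). So for two types and many agents, Example 1 is asymptotically the worst case. For fixed $n\ge3$ the optimal weight is $\Theta((1-1/n)^p)$ (**Theorem 4**). The resulting mechanism, *diluted MPS* (DilMPS), inherits the sd-envy-freeness of MPS and its sd-weak-strategyproofness under lexicographic preferences (**Proposition 2**).

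**Related Work and Discussions.** MPS is due to Wang et al. [17], and our starting point is its analysis by Guo et al. [10]. Failures of decomposability for bundles are also studied in [3, 5]. Nguyen et al. [14, 15] implement efficient, envy-free assignments of bundles by allowing items to be over-allocated, whereas we respect every supply exactly. With known cardinal utilities, there are envy-free lotteries that are efficient among lotteries [6, 7]. Kawase et al. [11] consider constrained agents who rank single items.

The closest technical work concerns hypergraph matching. Building on Füredi [9], Chan and Lau [4] obtained the factor $p$ for partial assignments, and truncated projective planes show that it is tight for prime powers. We use these planes, and we use Chan and Lau's ordering of edges in the packing form given by Parekh and Pritchard [16]. Lavi and Swamy [12] turn such scaling results into mechanisms when agents may be left empty-handed. Our contribution is to control what everyone else receives, at almost no further loss.

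Watrous [18] studied an analogue of dilution for quantum channels. Our proofs also borrow parallel peeling [1], cutting at a random radius [13], and the Efron–Stein decomposition [8].

**Structure of the paper.** Section 2 gives definitions, and Section 3 proves the limits. Sections 4 and 5 treat CompMPS and DilMPS. Section 6 lists open questions. The appendix proves five claims used for Theorem 3.

## 2 Preliminaries

Let $n,p\ge2$. The agents form the set $N$, the items of type $i$ form the set $D_i$, and $|N|=|D_i|=n$. The set of bundles is $\mathcal D=D_1\times\dots\times D_p$. A profile $R=(\succ_j)_{j\in N}$ consists of strict linear orders on $\mathcal D$.

We call agents and items *vertices*. A pair $e=(j,\mathbf x)\in N\times\mathcal D$ is an *edge*, viewed as a set of $k=p+1$ vertices. A *fractional assignment* is a nonnegative function $P$ on edges with $\sum_{e\ni v}P(e)=1$ for every vertex $v$. Its row $P_j$ is a distribution on $\mathcal D$, called agent $j$'s *allocation*. A *mechanism* maps profiles to fractional assignments.

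A *matching* is a set of pairwise disjoint edges, identified with its indicator function. A *discrete assignment* is a matching with $n$ edges, and $P$ is *decomposable* if it is a convex combination of discrete assignments.

If every row of a fractional assignment is a product distribution over the types, then it is decomposable: apply the Birkhoff–von Neumann theorem independently in each type, as in [10]. In particular, the *uniform assignment* $J$, whose rows all equal the uniform distribution $u$ on $\mathcal D$, is decomposable.

We use the following known result.

**Proposition 1** ([4]; see [16, Proposition 2]). *Every fractional assignment can be written as $\sum_W\lambda_WW$, where the $W$ are matchings, $\lambda_W\ge0$, and $\sum_W\lambda_W\le p$.*

### 2.1 Desirable Properties

An *upper contour set* of agent $j$ consists of a bundle and all bundles that she prefers to it. Write $P_j(U)$ for her total share of a set $U$. One allocation *stochastically dominates* another for $j$ if it gives at least as much to each of her upper contour sets.

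An assignment $P$ is *sd-envy-free* if $P_j$ dominates $P_l$ for $j$, for all agents $j,l$. It is *sd-efficient* if no other fractional assignment dominates it for every agent. A mechanism is *sd-weak-strategyproof* if no misreport gives an agent a different allocation that dominates her truthful one.

In MPS, each agent consumes at unit speed her best bundle that contains no exhausted item. MPS is sd-efficient and sd-envy-free. It is sd-weak-strategyproof when true and reported preferences are *lexicographic*, meaning that they are given by an importance order on the types and a ranking within each type [10, 17].

Let $0<\alpha\le1$.

**Definition 1 ($\alpha$-approximation).** $P$ *$\alpha$-approximates* $Q$ if $P_j(U)\ge\alpha Q_j(U)$ for every agent $j$ and each of her upper contour sets $U$.

**Definition 2 ($\alpha$-sd-efficiency).** $P$ is *$\alpha$-sd-efficient* if no fractional assignment $Q$ satisfies
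$$Q_j(U)\ge\min\{1,P_j(U)/\alpha\}$$
for every agent $j$ and each of her upper contour sets $U$, with at least one inequality strict.

The right-hand side describes the best $\alpha$-fraction of $P_j$, scaled up to a full allocation. The case $\alpha=1$ is sd-efficiency. Any $\alpha$-approximation of MPS is $\alpha$-sd-efficient, since a $Q$ as in Definition 2 would dominate the MPS outcome and differ from it. A mechanism has a property of assignments if all its outputs do.

## 3 Limits of Efficiency and Fairness with Indivisible Items

The first part of the next theorem bounds how well any lottery can approximate MPS. The second part is a quantitative form of the impossibility theorem in [10] and does not refer to MPS.

**Theorem 1.** *Let $q$ be a prime power and $\alpha>1/q$.*

1. *If $p\ge q$ and $n\ge q$, then at some profile no decomposable assignment $\alpha$-approximates the MPS outcome.*
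2. *If $p\ge q+1$ and $n\ge q^2$, then at some profile no decomposable, sd-envy-free assignment is $\alpha$-sd-efficient.*

*Proof.* Give each point $(a,b)\in\mathbb F_q^2$ the $q+1$ *coordinates* $b$ and $a+sb$ for $s\in\mathbb F_q$. Any two points agree in some coordinate, and each coordinate takes each value at exactly $q$ points. In both constructions, any additional agents have pairwise disjoint favorite bundles made of the additional items.

(1) Label $q$ agents, and $q$ items of each type, by $\mathbb F_q$. The first $q$ items of the bundle $\mathbf x(a,b)$ are the coordinates $b$ and $a+sb$ for $s\ne0$. Its item of any further type is $b$. Fix an order $b_1,\dots,b_q$ of the field. Agent $a$ ranks $\mathbf x(a,b_1),\dots,\mathbf x(a,b_q)$ at the top, in that order.

Under MPS, agent $a$ consumes $\mathbf x(a,b_t)$ during $[(t-1)/q,t/q]$. Indeed, the items given by the coordinate $b=b_t$ run out at the end of this interval, while each item given by a coordinate $a+sb$ has exactly one consumer at all times. So each of these agents has share 1 of her top $q$ bundles.

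The edges $(a,\mathbf x(a,b))$ intersect pairwise, because the agent plays the role of the coordinate with $s=0$. A discrete assignment contains at most one of them. Under a decomposable assignment, some agent therefore has share at most $1/q$ of her top $q$ bundles.

(2) Label $q^2$ agents by the points $z\in\mathbb F_q^2$. Form $q$ disjoint blocks, each with $q$ items of every type, labeled by $\mathbb F_q$. Let $\mathbf x_t(z)$ be the bundle in block $t$ given by all $q+1$ coordinates of $z$, with $b$ repeated in any further types. Agent $z$ ranks the bundles $\mathbf x_1(\cdot)$ first, then the bundles $\mathbf x_2(\cdot)$, and so on. Within group $t$ she ranks $\mathbf x_t(z)$ first.

Let $Q$ give agent $z$ a share $1/q$ of each $\mathbf x_t(z)$, and give the additional agents their favorites. This is a fractional assignment.

Let $P$ be decomposable and sd-envy-free, and let $B_t$ be the union of the first $t$ groups. Bundles in one group intersect pairwise, so a discrete assignment uses at most $t$ bundles from $B_t$. Since $B_t$ is an upper contour set for all $q^2$ agents, they have equal shares of it. Hence $P_z(B_t)\le t/q^2$.

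Suppose $U$ is an upper contour set of $z$ with $Q_z(U)<1$. Then $Q_z(U)=t/q$ and $U\subseteq B_t$ for some $1\le t<q$. Thus $P_z(U)/\alpha<Q_z(U)$. Such sets exist, and $Q$ gives share 1 to every other upper contour set of every agent. So $P$ is not $\alpha$-sd-efficient. ∎

By the prime number theorem, the largest prime below $p$ is $(1-o(1))p$. Both bounds are therefore $(1+o(1))/p$ when $n\ge p^2$ and $p\to\infty$.

## 4 CompMPS for MTRAs with Any Number of Agents

In Example 2, an agent never receives the leftovers that arise when she herself is served, so different agents miss different leftovers. CompMPS gives each agent the leftovers she missed, in a separate lottery.

### 4.1 Algorithm for CompMPS

First let $n\ge4$, and put
$$m=\lfloor n/2\rfloor,\qquad c=\frac{n(n-1)}{m(n-2)}\le\frac{2n}{n-2}\le4 .$$

Apply Proposition 1 to $Q=\mathrm{MPS}(R)$ and discard empty matchings. Split each $W$ into $\lceil |W|/m\rceil\le1+(|W|-1)/m$ matchings of size at most $m$, each with coefficient $\lambda_W$. Before splitting, $\sum_W\lambda_W|W|=n$ and $\sum_W\lambda_W\ge1$, so the total coefficient grows by at most $(n-1)/m\le2$. We obtain
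$$Q=\sum_W\lambda_WW,\qquad |W|\le m,\qquad\sum_W\lambda_W\le p+2. \tag{1}$$
The coefficients of the matchings that cover a given agent sum to 1.

Let $r_W$ be the uniform distribution on bundles made of items not covered by $W$. It is a product distribution, and the marginal probability $r_W(o)$ of any item $o$ is at most $1/(n-m)\le2/n$. So there is a product distribution $\bar r_W$ with marginals $2/n-r_W(o)$.

**Algorithm 1 (CompMPS for $n\ge4$).** Compute (1), then take exactly one of the following steps.

1. **Serve.** For each $W$, with probability $\lambda_W/(p+6)$, assign $W$. Distribute the other items uniformly at random among the other agents.
2. **Compensate.** With probability $c/(p+6)$, choose $m$ disjoint ordered pairs (leader, helper) of agents uniformly at random.
   - Each leader draws a matching $W$ that covers her, with probability $\lambda_W$.
   - With probability $1-1/n$, she is allocated $r_W$ and her helper $\bar r_W$. Otherwise the two allocations are exchanged.
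   - An unpaired agent is allocated $u$. Implement these allocations by a lottery.
3. **Otherwise**, choose a uniformly random discrete assignment.

For $n\le3$, write $Q=\sum_W\lambda_WW$ with total coefficient $s\le\min\{p,n\}$, using Proposition 1 or single edges. CompMPS draws $W$ with probability $\lambda_W/s$, extends it to a discrete assignment, and permutes the $n$ bundles uniformly among the agents.

### 4.2 Properties

**Theorem 2.** *For all $n,p\ge2$ and all strict linear preferences, CompMPS is decomposable and sd-envy-free, and it $\frac1{p+6}$-approximates MPS. In particular, it is $\frac1{p+6}$-sd-efficient.*

*Proof.* Let $P$ be the output. If $n\le3$, then $P$ is a lottery whose rows are all equal, and $P_j\ge Q_j/(ns)$. Since $ns\le3\min\{p,3\}\le p+6$, the theorem holds. Now let $n\ge4$.

(1) **(Decomposability)** The probabilities of steps 1 and 2 total at most 1. In step 2, each pair uses exactly $2/n$ of every item, and an unpaired agent uses $1/n$. So, given the random choices, the allocations form a fractional assignment with product rows, which is decomposable.

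(2) **(Approximation)** Step 1 alone gives $P_j\ge Q_j/(p+6)$ on every bundle.

(3) **(sd-envy-freeness)** Define
$$a_j=\sum_{W\text{ covers }j}\lambda_Wr_W,\qquad b_j=\sum_{W\text{ covers }j}\lambda_W\bar r_W .$$
The contribution of step 1 to $(p+6)P_j$ is
$$Q_j+\sum_W\lambda_Wr_W-a_j. \tag{2}$$

Conditional on step 2, agent $j$'s allocation is
$$\frac mn\cdot\frac{(n-1)a_j+b_j}{n}+\frac{m}{n(n-1)}\sum_{l\ne j}\frac{(n-1)b_l+a_l}{n}+\Big(1-\frac{2m}{n}\Big)u .$$
Write the sum over $l\ne j$ as the sum over all $l$ minus the term for $j$. The full sum does not depend on $j$. Outside it, the terms in $b_j$ cancel, and the coefficient of $a_j$ is
$$\frac m{n^2}\Big(n-1-\frac1{n-1}\Big)=\frac{m(n-2)}{n(n-1)}=\frac1c .$$

So step 2 contributes to $(p+6)P_j$ the vector $a_j$ plus a vector independent of $j$. This cancels the last term of (2). Step 3 treats all agents alike. Therefore
$$P_j-P_l=\frac{Q_j-Q_l}{p+6}\quad\text{for all agents }j,l,$$
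and $P$ is sd-envy-free because $Q$ is. ∎

**Remark 1.** The construction works for any fractional assignment $Q$. For example, if $Q$ is envy-free for given nonnegative cardinal utilities, then so is $P$, and every agent keeps at least $1/(p+6)$ of her utility.

## 5 DilMPS and the Sharp Factor for Many Agents

The leftovers in CompMPS depend on the reports. In this section we require them to be exactly uniform. When there are many agents, this stronger requirement can be met with a better factor.

### 5.1 Definition of DilMPS

Let $\alpha(n,p)$ be the largest $\alpha\in[0,1]$ such that
$$\alpha Q+(1-\alpha)J$$
is decomposable for every fractional assignment $Q$. It exists, and all smaller weights also work, because the decomposable assignments form a closed convex set containing $J$. Define
$$\mathrm{DilMPS}(R)=\alpha(n,p)\,\mathrm{MPS}(R)+(1-\alpha(n,p))J .$$

### 5.2 Decomposability after Dilution

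**Theorem 3.** *For every $p\ge2$,*
$$\liminf_{n\to\infty}\alpha(n,p)\ge\frac1p .$$
*Also $\alpha(n,p)\le1/q$ for every prime power $q\le\min\{n,p\}$. Hence $\lim_{n\to\infty}\alpha(n,p)=1/p$ when $p$ is a prime power.*

*Proof.* The upper bound follows from Theorem 1(1). For the lower bound, we build a random matching that covers each vertex with probability almost $1/p$ and covers most $k$-tuples of vertices independently. Its leftovers can then be spread almost uniformly. Proposition 1 gives the coverage but not the independence.

The five claims below are proved in the appendix. The first shows that an upper bound on the leftovers is enough.

**Claim 1.** *Let $0\le\gamma\le1$. Suppose that for each extreme point $Q$ of the set of fractional assignments, some random discrete assignment $A$ has $\Pr[e\in A]\le\gamma n^{-p}$ whenever $Q(e)=0$. Then $\alpha(n,p)\ge1-\gamma$.*

Fix an extreme point $Q$ with support $H$. Fix $0<\delta\le1/(20kp)$, and put $\Delta=\lceil8k/\delta^3\rceil$.

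For $F\subseteq H$, call a vertex *light in $F$* if it lies in at least one and at most $p$ edges of $F$. Put $F_0=F$, and obtain $F_{t+1}$ from $F_t$ by removing every edge that contains a vertex light in $F_t$. The *depth* of $F$ is the least $t$ with $F_t=\emptyset$. *Distance in $F$* refers to the graph on $F$ in which intersecting edges are adjacent.

**Claim 2.** *Every $F\subseteq H$ has finite depth, and passing to a subset does not increase depth. For each $\eta>0$ there is $X\subseteq H$ with $|X|\le\eta n$ such that the depth of $H\setminus X$ is at most a number $T$ depending only on $p$ and $\eta$.*

Call $\mu:H\to\mathbb Z_{\ge0}$ *admissible* if $\sum_{e\ni v}\mu(e)\le\Delta$ for every vertex $v$.

**Claim 3.** *There is a random admissible $\mu$ with $\mathbb E\mu(e)\ge(1-\delta)\Delta Q(e)$ for all $e\in H$.*

**Claim 4.** *Let $\mu$ be admissible and positive on a set $F\subseteq H$ of depth at most $T'$. There is a random matching $W\subseteq F$ with $\Pr[e\in W]=\mu(e)/(p\Delta)$ for $e\in F$. It is a function of independent seeds, one per edge, and the event $e\in W$ depends only on the seeds within distance $k\Delta^2T'$ of $e$ in $F$.*

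**Claim 5.** *Let $W\subseteq H$ be a random matching that covers each vertex $v$ with probability $\beta_v\le1/p$. Let $\Gamma$ be a graph on the vertices whose closed neighborhoods have size at most $\delta^3n$. Suppose that the coverage events of any pairwise nonadjacent vertices are mutually independent. Then some random discrete assignment $A$ satisfies, for all $e\notin H$,*
$$\Pr[e\in A]\le n^{-p}\Big(1-\frac1p+12k\delta+8\sum_{v\in e}\big(\tfrac1p-\beta_v\big)\Big).$$

We cannot simply discard $X$, since every vertex needs coverage close to $1/p$. Instead we isolate a small region around it.

Put $\ell_0=\lceil1/\delta\rceil$ and $\eta=\delta^3/(k(k\Delta)^{\ell_0})$, and take $X$ and $T$ from Claim 2. Draw $\mu$ from Claim 3 and let $G$ be its support. Each edge of $G$ meets at most $k\Delta$ edges of $G$, including itself.

Independently, draw $\ell$ uniformly from $\{1,\dots,\ell_0\}$. Let $G^{\rm in}$ consist of the edges at distance less than $\ell$ from $X\cap G$ in $G$. Let $G^{\rm out}$ consist of those at distance greater than $\ell$, possibly infinite. Then:

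- The two sets share no vertex.
- Given $\mu$, each edge of $G$ lies in one of them with probability at least $1-\delta$.
- $G^{\rm in}$ covers at most $k|X|(k\Delta)^{\ell_0}\le\delta^3n$ vertices.
- $G^{\rm out}\subseteq H\setminus X$, so its depth is at most $T$.

Condition on $\mu$ and $\ell$. Apply Claim 4 independently to $G^{\rm in}$ and $G^{\rm out}$, and let $W$ be the union of the two matchings.

Put $L=k\Delta^2T$. In $\Gamma$, join any two vertices of $G^{\rm in}$. Also join two vertices of $G^{\rm out}$ if they lie in edges at distance at most $2L$ in $G^{\rm out}$. The coverage events of pairwise nonadjacent vertices then depend on disjoint sets of seeds. Closed neighborhoods have size at most $\max\{\delta^3n,(k\Delta)^{2L+1}\}$. So Claim 5 applies once $n$ exceeds a bound depending only on $p$ and $\delta$.

Now average over $\mu$ and $\ell$. Admissibility gives $\beta_v\le1/p$ always, and
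$$\mathbb E\beta_v\ge\frac{(1-\delta)^2}{p}\ge\frac1p-\delta .$$
Hence $\Pr[e\in A]\le(1-1/p+20k\delta)n^{-p}$ for every $e\notin H$. By Claim 1, $\alpha(n,p)\ge1/p-20k\delta$ for all large $n$. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

With few agents and many types, uniform leftovers are much more costly than those of CompMPS.

**Theorem 4.** *For every $p\ge2$ we have $\alpha(2,p)=0$, and for $n\ge3$,*
$$\frac1{3n^2}\Big(1-\frac1n\Big)^p\le\alpha(n,p)\le2\Big(1-\frac1n\Big)^p .$$

*Proof.* **(Upper bounds)** Let $Q$ be the MPS outcome in the proof of Theorem 1(1) with $q=2$. Call its two labeled agents 1 and 2, and take $\mathbf x$ with $Q_1(\mathbf x)=1/2$. Whenever agent 1 receives $\mathbf x$, agent 2 receives a bundle disjoint from $\mathbf x$, and $Q_2$ vanishes on those bundles. So decomposability of $\alpha Q+(1-\alpha)J$ requires
$$\alpha/2+(1-\alpha)n^{-p}\le(1-\alpha)(1-1/n)^p .$$
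This gives the upper bound, and forces $\alpha=0$ when $n=2$.

**(Lower bound)** We reweight the uniform lottery. Fix $Q$, and put $\rho=1/(n-1)\le1/2$ and $K=(1+\rho)^k$. Write edges as $f=(f_0,\dots,f_p)$, and draw a random edge $e$ from $Q/n$. Each $e_i$ is uniform. For $S\subseteq\{0,\dots,p\}$ define
$$z_i(f)=n\mathbf 1[e_i=f_i]-1,\qquad h_S(f)=\mathbb E\prod_{i\in S}z_i(f).$$
Expanding $\prod_i(1+z_i)$ and using $\mathbb Ez_i=0$ gives
$$h:=n^pQ-1=\sum_{|S|\ge2}h_S .$$
Since $|z_i|\le n-1$ and $\mathbb Ez_i^2=n-1$, the Cauchy–Schwarz inequality gives $|h_S|\le\rho^{1-|S|}$ for $|S|\ge2$.

For a function $g$ on edges, let $\Lambda g(f)$ be its average over the $(n-1)^k$ edges disjoint from $f$. Averaging one coordinate at a time gives $\Lambda h_S=(-\rho)^{|S|}h_S$. Also $\Lambda h\le K-1$, because $Q$ has total mass $n$.

Put $\tau_S=(-\rho)^{|S|-1}$ and $g=\sum_{|S|\ge2}h_S/(1-\tau_S)$. Then $g+(n-1)\Lambda g=h$, and
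$$g=h-(n-1)\Lambda h+\sum_{|S|\ge2}\frac{\tau_S^2}{1-\tau_S}h_S .$$
The last sum has absolute value at most $2\sum_{|S|\ge2}\rho^{|S|-1}\le2(n-1)(K-1)$. Since $h\ge-1$, we get $g\ge-3(n-1)K$.

Let $\alpha=1/(3n(n-1)K)=(1-1/n)^p/(3n^2)$. Then $\Phi(A)=1+\alpha\sum_{f\in A}g(f)$ is nonnegative on discrete assignments. For uniformly random $A$,
$$\mathbb E\big[\Phi(A)\mathbf 1[f\in A]\big]=n^{-p}\big(1+\alpha g(f)+\alpha(n-1)\Lambda g(f)\big)=\alpha Q(f)+(1-\alpha)n^{-p}.$$
Summing over the edges through one agent gives $\mathbb E\Phi=1$. So $\Phi$ is the density of a lottery that implements $\alpha Q+(1-\alpha)J$. ∎

### 5.3 Fairness and Incentives

**Proposition 2.** *For $n\ge3$, DilMPS is decomposable and sd-envy-free, and it $\alpha(n,p)$-approximates MPS. Under lexicographic preferences it is sd-weak-strategyproof, even if importance orders can be misreported.*

*Proof.* Decomposability and approximation hold by definition. The difference between any two DilMPS allocations, at the same or different profiles, is $\alpha(n,p)$ times the corresponding difference under MPS. This factor is positive by Theorem 4, so all stochastic dominance comparisons are preserved. ∎

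## 6 Conclusion and Future Work

Under unrestricted strict preferences, decomposability and exact sd-envy-freeness cost a factor of $(1+o(1))p$ in sd-efficiency, in the worst case over the number of agents. When $p$ is a prime power, the best achievable approximation of MPS tends to exactly $1/p$ as $n\to\infty$.

Three questions remain. Can a decomposable, sd-envy-free mechanism $1/p$-approximate MPS for every $n$? How large must $n$ be in Theorem 3, where our proof needs a very large threshold? Does $\alpha(n,p)$ also tend to $1/p$ when $p$ is not a prime power?

## A Appendix

### A.1 Proof of Claim 1

For a real function $w$ on edges, write $w(P)=\sum_ew(e)P(e)$. Let $Q$ be an extreme point that maximizes $w$ over fractional assignments. By linear programming duality, there are numbers $y_v$ such that $\bar w(e)=\sum_{v\in e}y_v-w(e)$ is nonnegative and vanishes on the support of $Q$. For every fractional assignment $P$ we have $\bar w(P)=w(Q)-w(P)$.

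The hypothesis gives $\mathbb E\bar w(A)\le\gamma\bar w(J)$. So some discrete assignment $A$ satisfies
$$w(A)\ge(1-\gamma)w(Q)+\gamma w(J)\ge w\big((1-\gamma)P+\gamma J\big)$$
for every $P$. Thus no linear function strictly separates $(1-\gamma)P+\gamma J$ from the convex hull of the discrete assignments. ∎

### A.2 Proof of Claim 2

Let $V(F)$ be the set of vertices covered by $F$. Since $Q$ is extreme, the incidence vectors of the edges of $H$ are linearly independent. For nonempty $F\subseteq H$, those of $F$ lie in a proper subspace of $\mathbb R^{V(F)}$, where the sum over agents equals the sum over items of type 1. Hence
$$|F|<|V(F)|\le kn. \tag{3}$$
The average degree in $F$ is therefore below $k$. So every nonempty $F\subseteq H$ has a light vertex, as observed in [4], and depth is finite.

An edge survives a round exactly when all its vertices have degree at least $k$. By induction, $F'\subseteq F$ implies $F'_t\subseteq F_t$. This proves monotonicity.

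**Removing vertices of high degree.** Put $\theta=\eta/(2k^2)$ and $r=\lceil2k/\eta\rceil$. A round with at least $\theta n$ light vertices removes at least $\theta n/k$ edges. So for some $t\le\lceil k^2/\theta\rceil$, the set $F=H_t$ has fewer than $\theta n$ light vertices. By (3), the degrees in $F$ satisfy
$$\sum_{\deg v>k}(\deg v-k)\le\sum_{v\text{ light}}(k-\deg v)\le p\theta n .$$
Let $X_1$ consist of the edges of $F$ through vertices of degree above $k$. Such a vertex has $\deg v\le(k+1)(\deg v-k)$, so $|X_1|\le(k+1)p\theta n\le\eta n/2$. The set $Y=F\setminus X_1$ has maximum degree at most $k$.

**Peeling the rest.** In each component of $Y$ with more than $r$ edges, choose a maximal set of edges at pairwise distance greater than $2r$. Let $X_2$ be the union of these sets. The balls of radius $r$ around its edges are disjoint, and each has more than $r$ edges. So $|X_2|\le kn/r\le\eta n/2$.

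We show that $Z=Y\setminus X_2$ has depth at most $2r$. A component of $Y$ with at most $r$ edges loses an edge in every round until it is empty. In the other components, every edge is within distance $2r$ of $X_2$ in $Y$.

An edge at distance $d$ from $X_2$ is absent from $Z_d$. This is clear for $d=0$. For $d\ge1$, the edge shares a vertex with an edge at distance $d-1$, which by induction is absent from $Z_{d-1}$. That vertex has degree at most $k-1=p$ in $Z_{d-1}$, so the edge is removed in the next round if it is still present.

Let $X=X_1\cup X_2$. Then $(H\setminus X)_t\subseteq Z$, so $T=\lceil k^2/\theta\rceil+2r$ suffices. ∎

### A.3 Proof of Claim 3

For each $e\in H$, run $\Delta$ trials with success probability $(1-\delta/2)Q(e)$, all independent. Call a vertex *overloaded* if the edges through it have more than $\Delta$ successes in total. Let $\mu(e)$ be the number of successes of $e$ if none of its vertices is overloaded, and 0 otherwise. Then $\mu$ is admissible.

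Condition on the success of one trial of $e$, and let $v\in e$. The number of other successes at $v$ has mean at most $(1-\delta/2)\Delta$ and variance at most $\Delta$. By Chebyshev's inequality, it reaches $\Delta$ with probability at most $4/(\delta^2\Delta)\le\delta/(2k)$. A union bound over $v\in e$ gives
$$\mathbb E\mu(e)\ge(1-\delta/2)^2\Delta Q(e)\ge(1-\delta)\Delta Q(e).\qquad∎$$

### A.4 Proof of Claim 4

Let $t(e)$ be the index with $e\in F_{t(e)}\setminus F_{t(e)+1}$. Each edge meets fewer than $k\Delta$ others, so we can fix labels $\sigma(e)\in\{1,\dots,k\Delta\}$ that differ on intersecting edges. Process the edges in increasing lexicographic order of the key $(-t(e),\mu(e),\sigma(e))$. Edges with equal keys are disjoint, so their order does not matter.

The seed of $e$ is a uniformly random ordering of $p\Delta$ colors. The edge takes the first $\mu(e)$ colors in this ordering that no earlier intersecting edge has taken.

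To see that there are enough colors, choose $v\in e$ that is light in $F_{t(e)}$. An earlier edge $f$ through $v$ has $t(f)\ge t(e)$. Since it contains $v$, in fact $t(f)=t(e)$, and so $\mu(f)\le\mu(e)$. There are at most $p-1$ such edges. At each of the other $p$ vertices of $e$, at most $\Delta-\mu(e)$ colors are taken. So the number of unavailable colors is at most
$$(p-1)\mu(e)+p(\Delta-\mu(e))=p\Delta-\mu(e).$$

Let $W$ be the set of edges that take color 1. It is a matching, and symmetry of the colors gives $\Pr[e\in W]=\mu(e)/(p\Delta)$. The colors of an edge depend only on its seed and on the colors of intersecting edges with smaller keys. There are at most $k\Delta^2T'$ keys, which bounds the length of any chain of dependence. ∎

### A.5 Proof of Claim 5

**A bipartite step.** Consider a bipartite graph with $s$ vertices on each side, in which every vertex has at most $d<s/2$ non-neighbors on the other side. We show that it has a random perfect matching that uses each pair with probability at most $1/(s-2d)$.

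By the Birkhoff–von Neumann theorem, we need a doubly stochastic matrix supported on the graph with entries at most $1/(s-2d)$. By the max-flow min-cut theorem, it exists if any two sets on opposite sides, of sizes $a\le b$ with $x=a+b-s>0$, span at least $x(s-2d)$ adjacent pairs. They span at least $a(b-d)$ such pairs. If $a>s-d$, this suffices because $a\ge x$ and $b-d>s-2d$. Otherwise,
$$a(b-d)=x(s-d)+(s-b)(s-a-d)\ge x(s-d).$$

**Completing $W$.** Put $\beta=1/p$, and let $s$ be the number of agents not covered by $W$. Its mean is at least $(1-\beta)n$, and the independence assumption bounds its variance by $\delta^3n^2$. So $s<(1-\beta-\delta)n$ with probability at most $\delta$. In that event, discard $W$ and let $A$ be uniformly random.

Otherwise keep $W$, and give out the uncovered items one type at a time. Forbid an uncovered agent to take an item that is adjacent in $\Gamma$ to her or to an item she already holds. Each agent and each item lies in at most $p\delta^3n\le\delta n$ forbidden pairs. Apply the bipartite step with $d=\delta n$. Conditional on all earlier choices, an agent receives a given item with probability at most $1/((1-\beta-3\delta)n)$.

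This completion produces an edge $e\notin H$ only if the vertices of $e$ are pairwise nonadjacent in $\Gamma$ and all uncovered by $W$. Therefore
$$n^p\Pr[e\in A]\le\delta+\frac{\prod_{v\in e}(1-\beta_v)}{(1-\beta-3\delta)^p}.$$

Put $\xi=\sum_{v\in e}(\beta-\beta_v)$. The numerator is at most $(1-\beta)^{p+1}+\xi$, and the denominator is at least $(1-\beta)^p(1-6p\delta)$. Since $(1-\beta)^p\ge1/4$ and $6p\delta\le1/2$,
$$n^p\Pr[e\in A]\le\delta+(1-\beta)(1+12p\delta)+8\xi\le1-\beta+12k\delta+8\xi.\qquad∎$$
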